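\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\vf}{\varphi}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bL}{\mathbb{L}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sL}{\mathscr{L}}
\newcommand{\sS}{\mathscr{S}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\ga}[1]{[\![#1]\!]}

\begin{document}

\title{A Sharp Solvability Condition for Neutral Backward Stochastic Functional Differential Equations}
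\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study neutral backward stochastic functional differential equations in a Brownian filtration, with Lipschitz drift and $\bL^p$ data, $1<p<\infty$. The neutral term is the conditional expectation of a functional that is Lipschitz in the future of $Z$ for the $\bL^2$ norm, and in the future of $Y$ for a seminorm $N$ given by a supremum of integrals. We prove that all equations with a given $N$ are solvable if and only if an explicit number $\rho_p(N)$ is less than one, and that the solutions are then unique. In the setting of Wei, who introduced these equations, the condition $\kappa<1$ is thereby replaced with $\kappa\lambda_1(\{0\})<1$, where $\lambda_1$ is the anticipation measure. For $k$ times the supremum norm the exact condition is $k<1-1/p$, whereas $k<1$ suffices for forward equations. We also treat random anticipation measures.
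\end{abstract}

\textbf{Keywords}: Neutral backward stochastic functional differential equations, anticipation, $\bL^p$-solutions, maximal inequality, non-existence

\textbf{Mathematics Subject Classification (2020)}: 60H10, 60H20, 60G44, 34K40

\section{Introduction}
Let $T>0$, $\delta>0$ and $p\in(1,\infty)$ be given, and put $q=p/(p-1)$. We work on a complete probability space $(\Omega,\sF,\bP)$ carrying a $d$-dimensional Brownian motion $W$. Its augmented filtration is $\bF=\{\sF_t\}_{t\geq0}$, and $E_t$ stands for conditional expectation given $\sF_t$.

Our subject is the neutral backward stochastic functional differential equation (NBSFDE)
\begin{equation}\label{equ}
\left\{
\begin{aligned}
&-d\big[Y(t)-G(t,Y_t,Z_t)\big]=f(t,Y_t,Z_t)\,dt-Z(t)\,dW(t),&&t\in[0,T];\\
&Y(t)=\xi(t),\quad Z(t)=\zeta(t),&&t\in[T,T+\delta].
\end{aligned}
\right.
\end{equation}
Here $Y_t(u)=Y(t+u)$ and $Z_t(u)=Z(t+u)$ for $u\in[0,\delta]$. The generator has the form $G=E_t[J]$, $f=E_t[F]$, where $J$ and $F$ are functionals of these paths.

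When $G=0$ and there is no anticipation, \eqref{equ} is the backward stochastic differential equation of Bismut \cite{Bismut} and Pardoux and Peng \cite{PP}. When $G=0$ and $f$ anticipates, it is an anticipated equation in the sense of Peng and Yang \cite{PY}; see \cite{YE,Cheng} for later extensions. In these cases the Lipschitz constants need not be small.

When $G\neq0$, the equation was introduced by Wei \cite{Wei}. The main result there, Theorem 2.1, states existence and uniqueness for $p=2$ under a hypothesis that amounts to
\begin{equation}\label{wei}
|J(t,\vf,\psi)-J(t,\bar\vf,\bar\psi)|^2\leq\kappa\Big(\int_{[0,\delta]}|\vf-\bar\vf|^2\,d\lambda_1+\int_0^\delta|\psi-\bar\psi|^2\,du\Big),
\end{equation}
with one fixed probability measure $\lambda_1$ and with $\kappa<1$. The Volterra version in \cite{Wei2} has the same restriction. The fixed point theory of Cheridito and Nam \cite{CN} allows very general functional terms. Its general Lipschitz theorem, \cite[Theorem 3.1]{CN}, requires the generator or one of its iterates to have a Lipschitz constant below $1/5$ if $p=2$, and below $(p-1)/(4p-1)$ otherwise.

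For forward neutral stochastic equations, it is enough that the neutral functional be a contraction for the supremum norm; see Mao \cite{Mao}. Appleby, Appleby-Wu and Mao \cite{AAM}, following Hale's notion of non-atomicity at zero \cite{Hale}, showed that the contraction property is needed only for perturbations supported near the present time. They also gave examples of non-existence when this property fails.

In this paper we find the exact condition for backward equations, and it differs from the forward one. We measure the dependence of $J$ on the path of $Y$ by a \emph{modulus}, that is, a seminorm
\begin{equation}\label{modulus}
N(\vf)=\sup_{\mu\in\Lambda}\int_{[0,\delta]}|\vf(u)|\,\mu(du),
\end{equation}
where $\Lambda$ is any nonempty family of positive Borel measures with bounded total masses. Define
\begin{equation}\label{rho}
\Phi(x):=\lim_{\eps\downarrow0}N\big(\bI_{\{0\}}+x\,\bI_{(0,\eps]}\big),\qquad
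\rho_p(N):=\int_1^\infty\Phi(x)\,\frac{p\,dx}{x^{p+1}}.
\end{equation}
Consider all equations with modulus $N$ that satisfy the Lipschitz and integrability assumptions (H1)--(H3) below. Our main result, contained in Theorems \ref{main} and \ref{nec}, is that
\[
\text{each of them has an $\bL^p$-solution for all $\bL^p$ terminal data}\quad\Longleftrightarrow\quad\rho_p(N)<1,
\]
and that the solutions are then unique. The horizon, the Lipschitz constant of $F$, and the Lipschitz constant of $J$ in $Z$ are arbitrary.

Under \eqref{wei} the criterion reads $\kappa\lambda_1(\{0\})<1$, for every $p$. So $\kappa$ is unrestricted when $\lambda_1$ has no atom at zero, as the forward theory would suggest. For $N=k\|\cdot\|_\infty$, however, the criterion is $k<1-1/p$. A contraction for the supremum norm can thus produce a backward equation with no solution. If $1-1/p<k<1$ and $T\leq\delta$, it can also produce infinitely many solutions.

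The idea of discounting the part of $N$ away from zero is taken from \cite{Hale,AAM}, and the Picard map with exponential weights is that of \cite{Wei}. We add two ingredients. The first is a bound for all iterates of a nonlinear maximal operator, proved by the level set argument behind Doob's inequality. The second is a construction on widely separated time scales, which shows that $\rho_p(N)$ is the right constant for every modulus. The Pareto density in \eqref{rho} is familiar from the extremal cases of Doob's inequality; see Dubins and Gilat \cite{DG}.

Section 2 proves existence, uniqueness and stability when $\rho_p(N)<1$. Section 3 proves the converse, including the critical case $\rho_p(N)=1$. Section 4 applies the method to anticipation measures that depend on $(t,\omega)$.

\section{Existence and Uniqueness Result}
This section gives the spaces and assumptions, then the maximal inequality, and then the existence theorem with its estimates.

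We write $\|\cdot\|_p$ for the norm of $\bL^p(\Omega)$, and $\bB$ for the space of bounded Borel maps $[0,\delta]\to\bR^n$ with the supremum norm $\|\cdot\|_\infty$. For a jointly measurable process $X$, let $X^*$ be the supremum of $|X(t)|$ over its time interval. It is a random variable because $\sF$ is complete. Define
\begin{align*}
\sS^p(s,t)&:=\big\{Y:[s,t]\times\Omega\to\bR^n\ \big|\ \text{progressively measurable},\ \|Y^*\|_p<\infty\big\},\\
\sL^p(s,t)&:=\Big\{Z:[s,t]\times\Omega\to\bR^{n\times d}\ \Big|\ \text{progressively measurable},\ \Big\|\Big(\int_s^t|Z|^2du\Big)^{1/2}\Big\|_p<\infty\Big\},\\
\sO^p&:=\big\{U:[0,T]\times\Omega\to[0,\infty)\ \big|\ \text{optional},\ \|U^*\|_p<\infty\big\},
\end{align*}
and give $\sH^p(s,t):=\sS^p(s,t)\times\sL^p(s,t)$ the sum of the two norms. Equalities and inequalities in $\sS^p$ and $\sO^p$ hold up to indistinguishability.

The process $E_t[X(t)]$ always means the optional projection of $X$. Its value at a stopping time $\tau$ is therefore $E_\tau[X(\tau)]$. We use the optional section theorem \cite{DM}: for an optional set $D$ and $\eps>0$, there is a stopping time $\tau$ such that $(\tau(\omega),\omega)\in D$ whenever $\tau(\omega)<\infty$, and
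\[
\bP(\tau<\infty)\geq\bP\big(\{\omega:(t,\omega)\in D\text{ for some }t\}\big)-\eps.
\]
We also use Doob's inequality and its dual form: for $\eta\in\bL^p$ and measurable $X\geq0$,
\begin{equation}\label{doob}
\Big\|\sup_t|E_t[\eta]|\Big\|_p\leq q\|\eta\|_p,\qquad
\Big\|\int_0^TE_t[X(t)]\,dt\Big\|_p\leq p\,\Big\|\int_0^TX(t)\,dt\Big\|_p.
\end{equation}
The second follows from the first in $\bL^q$, since $E[\chi\int_0^TE_t[X(t)]dt]=E\int_0^TE_t[\chi]X(t)dt$ for $\chi\geq0$.

Let $\lambda$ be a probability measure on $[0,\delta]$, and let
\[
J:[0,T]\times\Omega\times\bB\times\bL^2(du;\bR^{n\times d})\to\bR^n,\qquad
F:[0,T]\times\Omega\times\bB\times\bL^2(\lambda;\bR^{n\times d})\to\bR^n.
\]
We assume throughout that $J(t,y_t,z_t)$ and $F(t,y_t,z_t)$ are jointly measurable in $(t,\omega)$ for each $(y,z)\in\sH^p(0,T+\delta)$, and we set
\[
G(t,y_t,z_t):=E_t[J(t,y_t,z_t)],\qquad f(t,y_t,z_t):=E_t[F(t,y_t,z_t)].
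\]
The processes $F(t,y_t,z_t)$ and $f(t,y_t,z_t)$ are defined $dt\otimes d\bP$-almost everywhere. Indeed, Fubini's theorem gives
\begin{equation}\label{fub}
\int_0^T\|z_t\|_{\bL^2(\lambda)}^2\,dt\leq\int_0^{T+\delta}|z(t)|^2\,dt.
\end{equation}

Our assumptions, for all values of the arguments, are as follows.

\medskip
(H1) For a modulus $N$ as in \eqref{modulus} and a constant $K\geq0$,
\[
|J(t,\vf,\psi)-J(t,\bar\vf,\bar\psi)|\leq N(\vf-\bar\vf)+K\|\psi-\bar\psi\|_{\bL^2(du)}.
\]

(H2) For a constant $L\geq0$,
\[
|F(t,\vf,\psi)-F(t,\bar\vf,\bar\psi)|\leq L\big(\|\vf-\bar\vf\|_\infty+\|\psi-\bar\psi\|_{\bL^2(\lambda)}\big).
\]

(H3) The variables $\sup_{t\leq T}|J(t,0,0)|$ and $\int_0^T|F(t,0,0)|\,dt$ belong to $\bL^p$.

\medskip
Put $m:=\sup_{\mu\in\Lambda}\mu([0,\delta])$. For $0<\eps\leq\delta$ and $a,b\geq0$, let
\[
\Phi_\eps(a,b):=\sup_{\mu\in\Lambda}\big\{a\,\mu(\{0\})+b\,\mu((0,\eps])\big\}.
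\]
Then $\Phi_\eps(1,x)$ decreases to $\Phi(x)$ as $\eps\downarrow0$. The function $\Phi$ is nondecreasing and $m$-Lipschitz on $[0,\infty)$, and $\Phi(x)\leq x\Phi(1)$ for $x\geq1$. Hence $\rho_p(N)=\int_0^1\Phi(v^{-1/p})\,dv$ is continuous and nonincreasing in $p$, and
\begin{equation}\label{between}
\Phi(1)\leq\rho_p(N)\leq q\,\Phi(1).
\end{equation}

\begin{rmk}\label{examples}
Sums and maxima of moduli are moduli. By duality, so is the $\bL^r$ norm of any finite measure, $1\leq r<\infty$. Direct computation gives the following values, where $(u_j)$ is any sequence in $(0,\delta]$ tending to zero.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l}
N(\vf)&\rho_p(N)\\ \hline
\sqrt\kappa\,\|\vf\|_{\bL^2(\lambda_1)}&\sqrt{\kappa\lambda_1(\{0\})}\\
a|\vf(0)|+b\|\vf\|_\infty&a+qb\\
\max\{a|\vf(0)|,\,b\|\vf\|_\infty\},\quad a\geq b>0\quad&a+b^pa^{1-p}/(p-1)\\
b\sup_j|\vf(u_j)|\quad\text{or}\quad b\sup_ju_j^{-1}\int_0^{u_j}|\vf|\,du\quad&qb
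\end{array}
\]
In \cite{Wei} the Lipschitz conditions are written for $G$ and $f$, while $J$ and $F$ are progressively measurable for each fixed pair of paths. Testing those conditions on deterministic paths gives \eqref{wei} and a special case of (H2). That setting is therefore covered by the first row, with $K=\sqrt\kappa$.
\end{rmk}

\begin{defn}
An \emph{adapted $\bL^p$-solution} of \eqref{equ} is a pair $(Y,Z)\in\sH^p(0,T+\delta)$ that equals $(\xi,\zeta)$ on $[T,T+\delta]$ and satisfies, almost surely for all $t\in[0,T]$,
\[
Y(t)-G(t,Y_t,Z_t)=\xi(T)-G(T,\xi_T,\zeta_T)+\int_t^Tf(s,Y_s,Z_s)\,ds-\int_t^TZ(s)\,dW(s).
\]
\end{defn}

Applying Doob's inequality at each Picard step would lead to the upper bound in \eqref{between}. The next lemma estimates all the steps together. We call $\ga{\cdot}:\sO^p\to[0,\infty)$ a \emph{gauge with constant $C_0$} if it is nondecreasing, subadditive and positively homogeneous, and
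\[
\|U^*\|_p\leq\ga{U}\leq C_0\|U^*\|_p,\qquad U\in\sO^p.
\]

\begin{lem}\label{max}
Let $\Psi:[0,\infty)^2\to[0,\infty)$ be continuous, nondecreasing in each variable, subadditive and positively homogeneous. Define
\[
AU(t):=E_t\big[\Psi(U(t),U^*)\big]\quad(U\in\sO^p),\qquad
\rho:=\int_1^\infty\Psi(1,x)\,\frac{p\,dx}{x^{p+1}}.
\]
For $\sigma>\rho$, put $C_0=q\sigma/(\sigma-\rho)$. Then
\begin{equation}\label{iter}
\|(A^kU)^*\|_p\leq C_0\,\sigma^k\|U^*\|_p,\qquad k\geq0.
\end{equation}
Moreover, there is a gauge with constant $C_0$ such that $\ga{AU}\leq\sigma\ga{U}$ for all $U\in\sO^p$.
\end{lem}

\begin{proof}
Since $AU(t)\leq\Psi(1,1)E_t[U^*]$, the operator $A$ maps $\sO^p$ into itself. It is nondecreasing, subadditive and positively homogeneous, and so are its powers. Fix $k$ and set
\[
R:=\max_{0\leq j\leq k}\sigma^{-j}A^jU\in\sO^p.
\]
For $1\leq j\leq k$ we have $\sigma^{-j}A^jU=\sigma^{-1}A(\sigma^{1-j}A^{j-1}U)\leq\sigma^{-1}AR$. Thus $R\leq U+\sigma^{-1}AR$.

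Let $x>0$, and let $\tau$ be a stopping time with values in $[0,T]\cup\{\infty\}$ such that $R(\tau)>x$ on $\{\tau<\infty\}$. On this event,
\[
R(\tau)\leq E_\tau\big[U^*+\sigma^{-1}\Psi(R(\tau),R^*)\big].
\]
Multiply by the $\sF_\tau$-measurable factor $x/R(\tau)\leq1$. Homogeneity and monotonicity of $\Psi$ give
\[
x\leq E_\tau\big[U^*+\sigma^{-1}\Psi(x,R^*)\big]\quad\text{on }\{\tau<\infty\}.
\]
Integrate over $\{\tau<\infty\}\subseteq\{R^*>x\}$. The section theorem for the set $\{R>x\}$ then yields
\[
x\,\bP(R^*>x)\leq E\Big[\big(U^*+\sigma^{-1}\Psi(x,R^*)\big)\bI_{\{R^*>x\}}\Big].
\]
We multiply by $px^{p-2}$ and integrate over $x>0$. For $v>0$, the substitution $x=v/s$ shows that $\int_0^v\Psi(x,v)\,px^{p-2}dx=\rho v^p$. Hence
\[
E[(R^*)^p]\leq q\,E[U^*(R^*)^{p-1}]+\frac{\rho}{\sigma}\,E[(R^*)^p].
\]
As $R^*\in\bL^p$, H\"older's inequality gives $\|R^*\|_p\leq C_0\|U^*\|_p$, and \eqref{iter} follows. The last assertion holds with the usual renorming $\ga{U}:=\sup_{k\geq0}\sigma^{-k}\|(A^kU)^*\|_p$.
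\end{proof}

\begin{thm}\label{main}
Assume (H1)--(H3) and $\rho_p(N)<1$. For every $(\xi,\zeta)\in\sH^p(T,T+\delta)$, NBSFDE \eqref{equ} has exactly one adapted $\bL^p$-solution. It satisfies
\begin{equation}\label{est}
\|(Y,Z)\|_{\sH^p(0,T+\delta)}\leq C\bigg(\|(\xi,\zeta)\|_{\sH^p(T,T+\delta)}+\Big\|\sup_{t\leq T}|G(t,0,0)|\Big\|_p+\Big\|\int_0^T|f(t,0,0)|\,dt\Big\|_p\bigg),
\end{equation}
where $C$ depends only on $n,d,p,T,K,L$ and $N$.
\end{thm}

\begin{proof}
Denote by $D$ the sum in parentheses in \eqref{est}.

\textbf{Step 1}. The Picard map.

Let $\sH^p_{\xi,\zeta}$ be the closed set of all $(y,z)\in\sH^p(0,T+\delta)$ that equal $(\xi,\zeta)$ on $[T,T+\delta]$ and for which $y$ is optional on $[0,T]$. Every solution belongs to this set, since on $[0,T]$ its first component is a continuous adapted process plus an optional projection.

Take $(y,z)\in\sH^p_{\xi,\zeta}$ and write $v=(\int_0^{T+\delta}|z|^2dt)^{1/2}$. By (H1), (H2) and \eqref{fub},
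\begin{gather*}
|G(t,y_t,z_t)|\leq|G(t,0,0)|+E_t[my^*+Kv],\\
\int_0^T|F(t,y_t,z_t)-F(t,0,0)|\,dt\leq L\big(Ty^*+\sqrt T\,v\big).
\end{gather*}
By \eqref{doob} and (H3), the $\sF_T$-measurable variable
\[
\chi:=\xi(T)-G(T,\xi_T,\zeta_T)+\int_0^Tf(t,y_t,z_t)\,dt
\]
belongs to $\bL^p$. Martingale representation and the Burkholder--Davis--Gundy inequality give a unique $Z\in\sL^p(0,T)$ with $\chi=E[\chi]+\int_0^TZ\,dW$. For $t\in[0,T]$ set
\[
X(t):=E_t[\chi]-\int_0^tf(s,y_s,z_s)\,ds,\qquad Y(t):=X(t)+G(t,y_t,z_t).
\]
Then $Y(T)=\xi(T)$. Extend $(Y,Z)$ by $(\xi,\zeta)$ and call the result $\Gamma(y,z)$. The map $\Gamma$ sends $\sH^p_{\xi,\zeta}$ into itself, and its fixed points are exactly the solutions. The bounds above also show that
\begin{equation}\label{growth}
\|\Gamma(y,z)\|_{\sH^p(0,T+\delta)}\leq C\big(D+\|(y,z)\|_{\sH^p(0,T+\delta)}\big).
\end{equation}

\textbf{Step 2}. The contribution of the drift.

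Take two elements of $\sH^p_{\xi,\zeta}$. We use $\Delta$ for the difference of the corresponding objects in Step 1. In particular, $\Delta y$ and $\Delta z$ vanish on $[T,T+\delta]$, and $\Delta X(T)=0$. For $\beta\geq1$ put
\[
U(t):=e^{\beta t}|\Delta y(t)|,\qquad V:=\Big(\int_0^Te^{2\beta t}|\Delta z(t)|^2dt\Big)^{1/2},
\]
and define $\hat U,\hat V$ in the same way from $\Delta Y,\Delta Z$. By (H2), and by \eqref{fub} applied to $e^{\beta t}\Delta z(t)$,
\[
H:=\Big(\int_0^Te^{2\beta t}|\Delta F(t)|^2dt\Big)^{1/2}\leq L\big(\sqrt T\,U^*+V\big).
\]
We have $\Delta X(t)=E_t\int_t^T\Delta F(s)\,ds$. The Cauchy--Schwarz inequality therefore gives $e^{\beta t}|\Delta X(t)|\leq(2\beta)^{-1/2}E_t[H]$, and both sides are continuous in $t$. Let
\[
\Xi:=\sup_{t\leq T}e^{\beta t}|\Delta X(t)|,\qquad\Theta:=\int_0^Te^{\beta t}|\Delta f(t)|\,dt.
\]
From \eqref{doob} we obtain
\[
\|\Xi\|_p\leq q(2\beta)^{-1/2}\|H\|_p,\qquad\|\Theta\|_p\leq p\sqrt T\,\|H\|_p.
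\]

We estimate $\hat V$ in the standard way (compare \cite{BDHPS}). It\^o's formula for $e^{2\beta t}|\Delta X(t)|^2$ implies
\[
\hat V^2\leq2\,\Xi\,\Theta+2\Big|\int_0^Te^{2\beta t}\big\langle\Delta X(t),\Delta Z(t)\,dW(t)\big\rangle\Big|.
\]
The stochastic integral has quadratic variation at most $\Xi^2\hat V^2$. The Burkholder--Davis--Gundy inequality with exponent $p/2$, followed by the Cauchy--Schwarz inequality, gives
\[
\|\hat V\|_p^2\leq c_p\|\Xi\|_p\big(\|\Theta\|_p+\|\hat V\|_p\big).
\]
Since $\|\hat V\|_p<\infty$, it follows that $\|\hat V\|_p^2\leq2c_p\|\Xi\|_p\|\Theta\|_p+c_p^2\|\Xi\|_p^2$. Altogether,
\begin{equation}\label{drift}
\|\Xi\|_p+\|\hat V\|_p\leq C_1\beta^{-1/4}\big(\|U^*\|_p+\|V\|_p\big),
\end{equation}
where $C_1$ depends only on $p,T,L$.

\textbf{Step 3}. The neutral term and the contraction.

By dominated convergence, we can choose $\eps\in(0,\delta]$ so small that
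\[
\Psi(a,b):=\Phi_\eps(a,b)+\eps b
\]
has $\rho<1$ in Lemma \ref{max}. Fix $\sigma\in(\rho,1)$ and take $A$, $C_0$ and $\ga{\cdot}$ from that lemma. None of them depends on $\beta$.

Suppose that $me^{-\beta\eps}\leq\eps$. Since $e^{\beta t}|\Delta y(t+u)|\leq e^{-\beta u}U^*$, splitting $[0,\delta]$ into $\{0\}$, $(0,\eps]$ and $(\eps,\delta]$ gives $e^{\beta t}N(\Delta y_t)\leq\Psi(U(t),U^*)$. Also $e^{\beta t}\|\Delta z_t\|_{\bL^2(du)}\leq V$. By (H1), the process $\tilde U:=AU\in\sO^p$ satisfies
\begin{equation}\label{key}
e^{\beta t}|\Delta G(t)|\leq\tilde U(t)+KE_t[V],\qquad\ga{\tilde U}\leq\sigma\ga{U}.
\end{equation}
As $\Delta Y=\Delta X+\Delta G$, we deduce
\[
\ga{\hat U}\leq\sigma\ga{U}+C_0qK\|V\|_p+C_0\|\Xi\|_p.
\]

Set $C_2:=C_0\max\{1,qK/\sigma\}\geq1$, and measure the distance between the two original elements by $\ga{U}+C_2\|V\|_p$. By the properties of a gauge, this is a metric on $\sH^p_{\xi,\zeta}$, bounded above and below by multiples of the norm distance. In particular it is complete. Using \eqref{drift}, we find
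\begin{align*}
\ga{\hat U}+C_2\|\hat V\|_p
&\leq\sigma\big(\ga{U}+C_2\|V\|_p\big)+C_2\big(\|\Xi\|_p+\|\hat V\|_p\big)\\
&\leq\big(\sigma+C_1C_2\beta^{-1/4}\big)\big(\ga{U}+C_2\|V\|_p\big).
\end{align*}
Fix $\beta$ so large that also $\sigma':=\sigma+C_1C_2\beta^{-1/4}<1$. Then $\Gamma$ is a contraction, and it has a unique fixed point $(Y,Z)$.

\textbf{Step 4}. The estimate.

Let $(y^0,z^0)$ be the element of $\sH^p_{\xi,\zeta}$ that vanishes on $[0,T)$. Its norm is at most $D$. In the metric of Step 3, its distance to $(Y,Z)$ is at most $(1-\sigma')^{-1}$ times its distance to $\Gamma(y^0,z^0)$. Thus \eqref{est} follows from \eqref{growth}.
\end{proof}

\begin{cor}\label{stab}
Let $(J_i,F_i)$, $i=1,2$, satisfy (H1)--(H3) with the same $N,K,L,\lambda$, where $\rho_p(N)<1$. Let $(Y^i,Z^i)$ be the solutions with terminal data $(\xi^i,\zeta^i)\in\sH^p(T,T+\delta)$. Then, with $C$ as in \eqref{est},
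\begin{align*}
&\|(Y^1-Y^2,Z^1-Z^2)\|_{\sH^p(0,T+\delta)}\leq C\bigg(\|(\xi^1-\xi^2,\zeta^1-\zeta^2)\|_{\sH^p(T,T+\delta)}\\
&\qquad+\Big\|\sup_{t\leq T}|(G_1-G_2)(t,Y^1_t,Z^1_t)|\Big\|_p+\Big\|\int_0^T|(f_1-f_2)(t,Y^1_t,Z^1_t)|\,dt\Big\|_p\bigg).
\end{align*}
\end{cor}

\begin{proof}
The difference of the solutions solves \eqref{equ} with
\[
J(t,\vf,\psi)=J_1(t,Y^1_t,Z^1_t)-J_2(t,Y^1_t-\vf,Z^1_t-\psi)
\]
and the analogous $F$. These functionals satisfy (H1)--(H3), so \eqref{est} applies.
\end{proof}

\section{Non-existence and Non-uniqueness}
In this section we show that the condition $\rho_p(N)<1$ is necessary, whatever the modulus $N$. We take $n=1$. The examples extend to any $n$ by placing them in the first coordinate.

Choose a countable family $\Lambda_0\subseteq\Lambda$ with the following property: for each integer $k\geq1$, the points $(\mu(\{0\}),\mu((0,\delta/k]))\in\bR^2$ with $\mu\in\Lambda_0$ are dense among those with $\mu\in\Lambda$. Let $N_0\leq N$ be the modulus defined by $\Lambda_0$. For a nonnegative optional process $U$ on $[0,T]$ with $E[U^*]<\infty$, define
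\[
BU(t):=E_t\Big[\sup_{\mu\in\Lambda_0}\int_{[0,\delta]\cap[0,T-t)}U(t+u)\,\mu(du)\Big].
\]
The operator $B$ is nondecreasing, positively homogeneous and countably subadditive, and $BU(t)\leq mE_t[U^*]$.

Let $\bL^p_+$ be the set of nonnegative $\sF_T$-measurable variables in $\bL^p$. Given $\theta\geq1$ and $\eta\in\bL^p_+$, we call a process $U$ as above a \emph{$\theta$-supersolution for $\eta$} if
\[
U(t)\geq E_t[\eta]+\theta\,BU(t),\qquad t\in[0,T].
\]

\begin{lem}\label{blow}
Suppose that $\theta\rho_p(N)>1$. For every $\eps>0$ there is $\eta\in\bL^p_+$ with $\|\eta\|_p\leq\eps$ such that every $\theta$-supersolution $U$ for $\eta$ satisfies $U(0)\geq1$ almost surely.
\end{lem}

\begin{proof}
\textbf{Step 1}. A geometric random walk.

Choose $r>p$ with $\theta\rho_r(N)>1$. If $w$ is a real Brownian motion, then $\sup_{s\geq0}e^{w(s)-rs/2}$ has density $rx^{-r-1}$ on $(1,\infty)$. This supremum is the increasing limit, as $k\to\infty$, of
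\[
S:=\max_{1\leq j\leq\ell}e^{w(jh)-rjh/2},\qquad h=2^{-k},\quad\ell=4^k.
\]
By monotone convergence, we can fix $h$ and $\ell$ such that $\theta E[\Phi(S)]>1$. Since $E[S]<\infty$, we can then fix $\gamma>0$ such that
\begin{equation}\label{gain}
\theta\,E\big[\Phi(S)-\gamma(1+S)\big]>1.
\end{equation}

\textbf{Step 2}. Separated time scales.

We claim that for each $b\in(0,\delta]$ there is $a\in(0,b)$ with
\begin{equation}\label{scale}
\sup_{\mu\in\Lambda_0}\big\{\mu(\{0\})+x\,\mu([a,b])\big\}\geq\Phi(x)-\gamma(1+x)\quad\text{for all }x\geq0.
\end{equation}
Indeed, take $k$ with $\delta/k\leq b$. The points $(\mu(\{0\}),\mu((0,\delta/k]))$, $\mu\in\Lambda$, form a bounded set. So finitely many measures from $\Lambda_0$ approximate all of them within $\gamma/2$ in each coordinate. Choose $a\in(0,\delta/k)$ such that each of these measures gives mass at most $\gamma/2$ to $(0,a)$. Then the left side of \eqref{scale} is at least $\Phi_{\delta/k}(1,x)-\gamma/2-\gamma x$, which proves the claim.

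Let $M>\ell$ be an integer. Choose pairs $(a_j,b_j)$ satisfying \eqref{scale}, in the order $j=M,M-1,\dots,1$, with
\[
b_M<\min\{\delta,T/M\},\qquad b_{j-1}<a_j/M\quad(2\leq j\leq M).
\]
Put $s_0=0$ and $s_j=b_1+\dots+b_j$. Then $s_{j-1}<a_j<s_j<T$ for $1\leq j\leq M$. The sets $I_0:=\{0\}$ and $I_j:=[a_j,s_j]$ satisfy
\begin{equation}\label{shift}
t+[a_j,b_j]\subseteq I_j\qquad\text{whenever }t\in I_i\text{ and }i<j.
\end{equation}

We run the walk of Step 1 in the gaps between these sets. With $W^1$ the first coordinate of $W$, let
\[
g_j:=\frac{W^1(a_j)-W^1(s_{j-1})}{\sqrt{a_j-s_{j-1}}},\qquad X_0:=1,\qquad X_j:=X_{j-1}\,e^{\sqrt h\,g_j-rh/2}.
\]
The $g_j$ are independent standard normal variables. Hence $E[X_j^p]=e^{-cj}$ with $c=p(r-p)h/2>0$. Define
\[
\eta:=\max_{M-\ell<j\leq M}X_j>0.
\]
Then $E[\eta^p]\leq\ell e^{-c(M-\ell)}$. Since $c$ and $\ell$ do not depend on $M$, we have $\|\eta\|_p\leq\eps$ for large $M$.

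\textbf{Step 3}. The lower bound.

Let $U$ be a $\theta$-supersolution for $\eta$. We prove by downward induction on $i$ that
\begin{equation}\label{ind}
U(t)\geq X_i\ \text{ almost surely, for each fixed }t\in I_i.
\end{equation}
Note that $X_i$ is $\sF_t$-measurable for $t\in I_i$. If $i>M-\ell$, then $U(t)\geq E_t[\eta]\geq X_i$.

Now let $i\leq M-\ell$ and $t\in I_i$, and assume \eqref{ind} for all larger indices. The variable $v:=\min\{U(t),X_i\}$ is $\sF_t$-measurable. It is strictly positive because $U(t)\geq E_t[\eta]>0$. By \eqref{shift}, the induction hypothesis and Fubini's theorem, almost surely
\[
\int_{[0,\delta]\cap[0,T-t)}U(t+u)\,\mu(du)\geq\mu(\{0\})U(t)+\mu([a_j,b_j])X_j\geq v\Big(\mu(\{0\})+\frac{X_j}{X_i}\,\mu([a_j,b_j])\Big)
\]
for all $\mu$ in the countable family $\Lambda_0$ and all $i<j\leq i+\ell$. Take the supremum over $\mu$, use \eqref{scale}, and choose $j$ to attain $S_i:=\max_{i<j\leq i+\ell}X_j/X_i$. This gives
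\[
BU(t)\geq v\,E_t\big[\Phi(S_i)-\gamma(1+S_i)\big].
\]
The variable $S_i$ has the law of $S$. It depends only on increments of $W$ after time $s_i\geq t$, so it is independent of $\sF_t$. Thus \eqref{gain} yields $U(t)\geq\theta BU(t)>v$. By the definition of $v$, this forces $U(t)>X_i$. The induction is complete, and the case $i=0$ proves the lemma.
\end{proof}

We can now prove the converse of Theorem \ref{main}.

\begin{thm}\label{nec}
Let $N$ be a modulus with $\rho_p(N)\geq1$, and let $T>0$ be arbitrary. The deterministic functionals
\[
J(t,\vf,\psi)=\bI_{\{t<T\}}N_0(\vf),\qquad F=0
\]
satisfy (H1)--(H3) with modulus $N$ and $K=L=0$. There is $\eta\in\bL^p_+$ such that \eqref{equ} with $\xi\equiv\eta$ and $\zeta=0$ has no adapted $\bL^p$-solution. If $\rho_p(N)>1$, then $\eta$ can be chosen so that there is no adapted $\bL^r$-solution for any $r\in(1,p]$.
\end{thm}

\begin{proof}
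The assumptions hold because $N_0\leq N$ is a seminorm, and measurability holds because $\Lambda_0$ is countable. A solution would satisfy $Y(T)=\eta$ and $Y(t)=E_t[\eta]+E_t[N_0(Y_t)]$ for $t<T$. Its restriction to $[0,T]$ would therefore be a $1$-supersolution for $\eta$. So it suffices to exclude supersolutions.

\textbf{Step 1}. The case $\rho_p(N)>1$.

For $k\geq1$, take $\eta_k$ from Lemma \ref{blow} with $\theta=1$ and $\eps=4^{-k}$. Set $\eta=\sum_k2^k\eta_k\in\bL^p_+$. If $U$ were a $1$-supersolution for $\eta$, then $2^{-k}U$ would be one for $\eta_k$. This would give $U(0)\geq2^k$ for all $k$, which is impossible.

\textbf{Step 2}. The case $\rho_p(N)=1$.

Suppose that every $\eta\in\bL^p_+$ has a $1$-supersolution in $\sO^p$. Then there is $C>0$ such that every $\eta\in\bL^p_+$ has one with
\begin{equation}\label{ub}
\|U^*\|_p\leq C\|\eta\|_p.
\end{equation}
Otherwise, by homogeneity, there would be $\chi_k\in\bL^p_+$ of norm $2^{-k}$ all of whose $1$-supersolutions satisfy $\|U^*\|_p>k$. A $1$-supersolution for $\sum_k\chi_k$ is one for each $\chi_k$, so it could not lie in $\sO^p$.

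Since $\rho_p(N)=1$, we have $m>0$. Put $\theta:=1+1/(2mC)$. Given $\eta_0\in\bL^p_+$, choose recursively a $1$-supersolution $U_k$ for $\eta_k$ that satisfies \eqref{ub}, and set
\[
\eta_{k+1}:=(\theta-1)\,m\,U_k^*\in\bL^p_+.
\]
Then $\|\eta_{k+1}\|_p\leq\frac12\|\eta_k\|_p$ and $E_t[\eta_{k+1}]\geq(\theta-1)BU_k(t)$. Hence $U:=\sum_{k\geq0}U_k$ satisfies $\|U^*\|_p\leq2C\|\eta_0\|_p$, and
\[
U(t)\geq E_t[\eta_0]+\sum_{k\geq0}\big(BU_k(t)+E_t[\eta_{k+1}]\big)\geq E_t[\eta_0]+\theta\,BU(t).
\]
So $U$ is a $\theta$-supersolution for $\eta_0$. Because $\theta\rho_p(N)>1$, we may take $\eta_0$ from Lemma \ref{blow} with $\eps=1/(4C)$. We get $1\leq\|U^*\|_p\leq\frac12$, a contradiction.
\end{proof}

For the supremum norm, the threshold already appears in the time-independent equation
\begin{equation}\label{model}
-d\Big[Y(t)-k\,E_t\Big[\sup_{t\leq s\leq t+\delta}|Y(s)|\Big]\Big]=-Z(t)\,dW(t),\qquad t\in[0,T],
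\end{equation}
with $(Y,Z)=(\xi,0)$ on $[T,T+\delta]$. The supremum is jointly measurable in $(t,\omega)$, since it can be computed from the two endpoints and the subintervals with rational endpoints.

\begin{prop}\label{sup}
Let $0<k<1$.

(i) Equation \eqref{model} has an adapted $\bL^p$-solution for every $\xi\in\sS^p(T,T+\delta)$ if and only if $k<1-1/p$. In that case the solution is unique.

(ii) If $k>1-1/p$ and $T\leq\delta$, then \eqref{model} with $\xi=0$ has infinitely many adapted $\bL^p$-solutions with continuous $Y$.
\end{prop}

\begin{proof}
(i) Here $N=k\|\cdot\|_\infty$ and $\rho_p(N)=qk$, so Theorem \ref{main} covers $k<1-1/p$. Otherwise, the proof of Theorem \ref{nec} provides $\eta\in\bL^p_+$ with no $1$-supersolution in $\sO^p$. Take $\xi\equiv\eta/(1-k)$. A solution would satisfy $Y(t)=E_t[\eta]+kE_t[\|Y_t\|_\infty]$ on $[0,T]$, and so would be such a supersolution.

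(ii) Put $M(t)=0$ for $t\geq T$, and
\[
M(t):=\exp\Big(\int_0^t\frac{dW^1(s)}{\sqrt{T-s}}-\frac12\log\frac{T}{T-t}\Big),\qquad t<T.
\]
On $[0,T)$ this is a deterministic time change of $e^{w(s)-s/2}$, $s\geq0$, for a Brownian motion $w$. Hence $M$ is continuous at $T$. Let $\tau\leq T$ be a stopping time. By the strong Markov property, on $\{\tau<T\}$,
\[
\bP\Big(\sup_{s\geq\tau}M(s)>xM(\tau)\ \Big|\ \sF_\tau\Big)=\frac1x,\qquad x\geq1.
\]
This is Doob's maximal identity; see \cite{NY}. For $c\geq0$, the process $Y:=cM^{1-k}$ therefore satisfies
\[
E_\tau\Big[\sup_{s\geq\tau}Y(s)\Big]=\frac{Y(\tau)}{k},\qquad E[(Y^*)^p]=\frac{c^p}{1-p(1-k)}<\infty.
\]
Since $T\leq\delta$, the expression in brackets on the left of \eqref{model} vanishes identically. Thus $(Y,0)$ is a solution for every $c\geq0$.
\end{proof}

\begin{rmk}
In Step 2 of the proof of \cite[Theorem 2.1]{Wei}, a conditional expectation $E_t$ is dropped from an expression of the form $E[\sup_tE_t[\,\cdot\,]]$. This cannot be done in general. Applied to \eqref{model} with $p=2$, the same computation would give uniqueness for all $k<1$, contrary to Proposition \ref{sup}(ii). The existence and uniqueness asserted in that theorem do hold, by Theorem \ref{main}.
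\end{rmk}

\begin{rmk}
Theorem \ref{nec} concerns the whole class of equations with modulus $N$. A particular equation may still be well posed when $\rho_p(N)\geq1$, and the next section gives examples. For a general modulus we have proved the failure of existence only; we make no claim about the failure of uniqueness.
\end{rmk}

\section{Application to Random Anticipation}
In \eqref{model}, the time at which the future path is read is selected using that path. We now apply the method of Section 2 when the anticipation measure is random but known at the present time. We replace (H1) by the following assumption.

\medskip
(H4) There are $\alpha\in[1,p]$, constants $m,K\geq0$, and positive measures $\mu_t(\omega,du)$ on $[0,\delta]$ of mass at most $m$, such that $\mu_t(I)$ is progressively measurable for every Borel set $I$, and
\[
|J(t,\vf,\psi)-J(t,\bar\vf,\bar\psi)|\leq\Big(\int_{[0,\delta]}|\vf-\bar\vf|^\alpha\,d\mu_t\Big)^{1/\alpha}+K\|\psi-\bar\psi\|_{\bL^2(du)}.
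\]

\begin{thm}\label{random}
Assume (H2)--(H4). Suppose that there are $\eps\in(0,\delta]$ and $\kappa\in[0,1)$ with $\mu_t([0,\eps])\leq\kappa$ for all $(t,\omega)$. Then \eqref{equ} has a unique adapted $\bL^p$-solution for every $(\xi,\zeta)\in\sH^p(T,T+\delta)$. Estimate \eqref{est} holds with $C$ depending only on $n,d,p,\alpha,T,K,L,m,\eps$ and $\kappa$.
\end{thm}

\begin{proof}
Steps 1 and 2 of the proof of Theorem \ref{main} remain valid, with $m^{1/\alpha}$ in place of $m$. The rest of that proof uses the neutral term only through \eqref{key}. So it suffices to establish \eqref{key} for all large $\beta$, with a gauge and a number $\sigma\in(0,1)$ that do not depend on $\beta$.

Put $\kappa_1=(1+\kappa)/2$. For $r\in(1,p)$, define $s\in(0,1)$ by $1/r=s/q+1/p$. Since $s\to0$ as $r\to p$, we can fix $r$ such that
\[
\sigma:=\kappa_1^{1/\alpha}(1-s)^{-1/q}<1.
\]
With $C_0=(p/(p-r))^{1/r}$, define
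\[
\ga{U}:=C_0\inf\big\{\|\eta\|_p:\ \eta\in\bL^p_+,\ \ U(t)^r\leq E_t[\eta^r]\text{ for all }t\in[0,T]\big\}.
\]
This is a gauge with constant $C_0$. Subadditivity follows from the conditional Minkowski inequality. The lower bound is Doob's inequality in $\bL^{p/r}$, and the upper bound comes from $\eta=U^*$.

Let $\beta$ be so large that $me^{-\alpha\beta\eps}\leq\kappa_1-\kappa$. Then $\nu_t(du):=e^{-\alpha\beta u}\mu_t(du)$ has mass at most $\kappa_1$. Recall that $U(t)=e^{\beta t}|\Delta y(t)|$ vanishes for $t\geq T$. By (H4), the first inequality in \eqref{key} holds with
\[
\tilde U(t):=E_t\Big[\Big(\int_{[0,\delta]}U(t+u)^\alpha\,\nu_t(du)\Big)^{1/\alpha}\Big].
\]

Let $\eta$ be admissible in the definition of $\ga{U}$, and put $M(t)=E_t[\eta^r]$ for $t\in[0,T+\delta]$. Fix a stopping time $\tau\leq T$. Let $\bar\nu$ be $\nu_\tau$ normalized to mass one, or the unit mass at zero if $\nu_\tau=0$. Set
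\[
S:=\sup_{\tau\leq t\leq T+\delta}M(t),\qquad\bar M:=\int_{[0,\delta]}M(\tau+u)\,\bar\nu(du).
\]
The quantile function $Q(v)$, $0<v<1$, of $\bar\nu$ is $\sF_\tau$-measurable, so $\tau+Q(v)$ is a stopping time. Optional sampling gives
\[
E_\tau[\bar M]=\int_0^1E_\tau\big[M(\tau+Q(v))\big]\,dv=M(\tau).
\]
Integrating the weak maximal inequality $\bP(S>x\,|\,\sF_\tau)\leq\min\{1,M(\tau)/x\}$ gives $E_\tau[S^s]\leq M(\tau)^s/(1-s)$.

Now $U(\tau+u)^p\leq M(\tau+u)^{p/r}\leq S^{ps/q}M(\tau+u)$. Since $\alpha\leq p$, Jensen's inequality for $\bar\nu$ and then H\"older's inequality yield
\[
\tilde U(\tau)\leq\kappa_1^{1/\alpha}E_\tau\big[S^{s/q}\bar M^{1/p}\big]\leq\kappa_1^{1/\alpha}\big(E_\tau[S^s]\big)^{1/q}\big(E_\tau[\bar M]\big)^{1/p}\leq\sigma M(\tau)^{1/r}.
\]
By the section theorem, $\tilde U(t)^r\leq E_t[(\sigma\eta)^r]$ for all $t$, almost surely. Hence $\tilde U\in\sO^p$ and $\ga{\tilde U}\leq\sigma\ga{U}$, which completes \eqref{key}.
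\end{proof}

\begin{rmk}
(i) Take $p=\alpha=2$, $\mu_t=\kappa\lambda_1$ and $\eps=\delta$. We see that under \eqref{wei} with $\kappa<1$, the constant in \eqref{est} can be chosen independently of $\lambda_1$. Moreover, $\lambda_1$ may depend progressively on $(t,\omega)$.

(ii) With $\alpha=1$, the theorem covers $G=kE_t[Y(t+\vartheta(t))]$ for every progressively measurable $\vartheta$ with values in $[0,\delta]$, every $k\in(0,1)$ and every $p>1$. This should be compared with the restriction $k<1-1/p$ for \eqref{model}.

(iii) The value $\kappa=1$ cannot be allowed. For $n=1$, $J=\vf(0)$ and $F=1$, equation \eqref{equ} becomes $0=dt-Z\,dW$, which has no solution.
\end{rmk}

\end{document}
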